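\documentclass[reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Energy Preservation without Pole Location]{Energy Preservation of the $Q$-Arnoldi Approximation\\ without Pole Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maier, Marheineke and Frommer showed that every iterate of their $Q$-Arnoldi approximation to a Gauss collocation step is defined and conserves energy, for linear Poisson systems with positive definite quadratic Hamiltonian. Their proof quotes the theorem that the diagonal Pad\'e approximations of the exponential have simple poles in the right half plane. We give a short, self-contained proof of their full result that locates neither poles nor eigenvalues. One differentiation of the order condition shows that the Pad\'e denominator has simple zeros and is coprime to the numerator. A single norm identity then yields both existence of the iterates and conservation of energy. The degree one case of the argument also gives their contraction theorem for the non-linear midpoint rule, under the same Lipschitz and step size conditions.
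\end{abstract}
\maketitle

\noindent
{\sc Keywords.} Poisson system; Gauss collocation; Pad\'e approximation; Arnoldi process; coprime polynomials\\
{\sc AMS-Classification.} 41A21; 65F60; 65P10

\section{Introduction}

The subject of this note is the iterative solution of the equations that Gauss collocation produces for a Poisson system
\begin{equation}\label{eq:poisson}
\dot y=J(y)Qy,\qquad y(0)=y_0\in\mathbb{R}^n.
\end{equation}
Throughout, $J(y)$ is real and skew-symmetric, and $Q$ is real, symmetric and positive definite. The exact flow conserves the energy $\frac12\|y\|_Q^2$, where $\|\cdot\|_Q$ is the norm belonging to $\langle x,y\rangle_Q=x^TQy$. All matrices $J(y)Q$ lie in
\[
\mathfrak{g}_Q=\{A\in\mathbb{R}^{n\times n}: (QA)^T=-QA\}.
\]

For constant $J$, a step of size $h$ of the $s$-stage Gauss method is $y_1=\mathcal{R}_s(hJQ)y_0$, with $\mathcal{R}_s$ the diagonal Pad\'e approximation of the exponential \cite{HW}. Maier, Marheineke and Frommer \cite{MMF} approximate $y_1$ by an Arnoldi process in the $Q$-inner product. Their main result \cite[Theorem~6]{MMF} says that the projected matrix is tridiagonal and skew-symmetric, and that every iterate exists and has the energy of $y_0$. Its proof rests on three auxiliary results: the poles of $\mathcal{R}_s$ are simple and have positive real part, matrices in $\mathfrak{g}_Q$ have imaginary spectrum, and $\mathcal{R}_s$ maps $\mathfrak{g}_Q$ into the associated Lie group. The first is the deepest, and it is quoted there without proof. The location of the poles amounts to the A-stability of all Gauss methods, see \cite{BV,Ehle,WHN}. Short proofs of it are known, but they draw on further structure, such as a three-term recurrence in $s$ or Jacobi polynomials \cite{CCW}. More recently, Shankar \cite[Proposition~4.1]{Shankar} bounded the energy of a related Krylov approximation by diagonalizing the projected matrix and quoting A-stability.

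We prove \cite[Theorem~6]{MMF} without any of the three auxiliary results. The point is that conservation already implies solvability. Evaluated at a skew-symmetric matrix, the numerator and the denominator of $\mathcal{R}_s$ send any given vector to vectors of equal length. They therefore have the same kernel, which is trivial because the two polynomials are coprime. Coprimality and simplicity of the poles follow together from the order condition. The only outside tools are factorization of polynomials, B\'ezout's identity and Lagrange interpolation.

Our contribution is this shorter route, and its ingredients have precedents. The closest is the observation that a pole of a unitary rational function on the imaginary axis must cancel, see Jawecki and Singh \cite[Proposition~2.2]{JS}. Our kernel argument is a matrix counterpart of it. Comparing the lengths produced by numerator and denominator is also the starting point of the energy laws of Sun, Wei and Wu \cite[Lemma~3.2]{SWW}, in a lemma that takes the denominator to be invertible. The treatment of the projected matrix and the transposition of matrix polynomials are standard and agree with \cite{MMF}.

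Section~\ref{sec:pade} contains the one lemma on Pad\'e approximations that we need. The main theorem is proved in Section~\ref{sec:krylov}. Section~\ref{sec:nonlinear} is a supplement on the non-linear midpoint rule.

\section{Pad\'e approximations}\label{sec:pade}

Fix $s\geq1$. The diagonal Pad\'e approximation of degree $s$ is
\begin{equation}\label{eq:pade}
\mathcal{R}_s=\frac{p}{q},\qquad
p(z)=\sum_{j=0}^s\binom{s}{j}\frac{(2s-j)!}{(2s)!}\,z^j,\qquad q(z)=p(-z).
\end{equation}
The polynomial $p$, called $\mathcal{D}_s$ in \cite{MMF}, has degree exactly $s$, and $p(0)=q(0)=1$. The defining property of $\mathcal{R}_s$ is the order condition
\begin{equation}\label{eq:order}
\mathcal{R}_s(z)=e^z+\mathcal{O}(z^{2s+1}),
\end{equation}
understood as a statement on Taylor series at the origin.\footnote{For completeness, here is Hermite's verification that \eqref{eq:pade} has this property, cf.\ \cite{Cohn}. The binomial theorem gives $(2s)!\,p(z)=\int_0^\infty e^{-t}t^s(t+z)^s\,dt$. For real $z$, substituting $t-z$ for $t$ then yields $(2s)!\,\big(q(z)-e^{-z}p(z)\big)=\int_0^z e^{-t}t^s(t-z)^s\,dt=\mathcal{O}(z^{2s+1})$.}

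\begin{lemma}\label{lem:coprime}
The polynomials $p$ and $q$ are coprime, and the zeros of $q$ are simple.
\end{lemma}

\begin{proof}
Subtracting from \eqref{eq:order} its derivative gives $\mathcal{R}_s-\mathcal{R}_s'=\mathcal{O}(z^{2s})$. Hence $q^2(\mathcal{R}_s-\mathcal{R}_s')=(p-p')q+pq'$ is divisible by $z^{2s}$. This polynomial has degree exactly $2s$, so
\begin{equation}\label{eq:wronski}
(p-p')\,q+p\,q'=c\,z^{2s},\qquad c\neq0.
\end{equation}
A common divisor of $q$ and $pq'$ thus divides $z^{2s}$, and it is constant because $q(0)=1$. So $q$ is coprime to both $p$ and $q'$.
\end{proof}

The conclusions of the lemma are classical. So is \eqref{eq:wronski}, which after rescaling is a Wronskian identity for the Bessel polynomials that, to our recollection, appears in \cite{Burchnall}.

Let $\tau_1,\dots,\tau_s\in\mathbb{C}$ be the zeros of $q$, and put $\omega_j=p(\tau_j)/q'(\tau_j)$. Since $p-(-1)^sq$ has degree less than $s$, Lagrange interpolation at the $\tau_j$ gives the polynomial identity
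\begin{equation}\label{eq:pfd}
p(z)=(-1)^sq(z)+\sum_{j=1}^s\omega_j\,\frac{q(z)}{z-\tau_j}.
\end{equation}
Divided by $q$, it is the partial fraction decomposition of $\mathcal{R}_s$.

\section{Krylov-subspace iterates}\label{sec:krylov}

\subsection{The $Q$-Arnoldi approximation}

Let $A\in\mathbb{R}^{n\times n}$ and $0\neq v\in\mathbb{R}^n$. The $Q$-Arnoldi process starts from $v_1=v/\|v\|_Q$. It obtains $v_{j+1}$ by orthonormalizing $Av_j$ against $v_1,\dots,v_j$ in the $Q$-inner product, and it stops when $Av_j$ lies in their span. Let $k$ be any index for which $v_k$ exists, the last one included, and let $V_k=[v_1|\cdots|v_k]$. The orthogonalization coefficients $\langle v_i,Av_j\rangle_Q$ form an upper Hessenberg matrix $H_k\in\mathbb{R}^{k\times k}$. By construction,
\begin{equation}\label{eq:arnoldi}
V_k^TQV_k=I,\qquad H_k=V_k^TQAV_k,\qquad v=V_kb\quad\text{with } b=\|v\|_Q\,e_1.
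\end{equation}
The \emph{$Q$-Arnoldi approximation} of $\mathcal{R}_s(A)v$ is given in \cite{MMF} in the two forms
\begin{align}
x_k&=V_k\,q(H_k)^{-1}p(H_k)\,b,\label{eq:quot}\\
x_k&=(-1)^sv+\sum_{j=1}^s\omega_jV_k(H_k-\tau_jI)^{-1}b.\label{eq:sum}
\end{align}

\subsection{Existence and energy preservation}

We can now prove \cite[Theorem~6]{MMF}.

\begin{theorem}\label{thm:main}
Let $Q>0$, $A\in\mathfrak{g}_Q$, $v\neq0$ and $s\geq1$. At every step $k$ of the $Q$-Arnoldi process the following holds.
\begin{itemize}
\item[(i)] $H_k$ is skew-symmetric and tridiagonal.
\item[(ii)] The matrices $q(H_k)$ and $H_k-\tau_jI$, $j=1,\dots,s$, are non-singular. Formulas \eqref{eq:quot} and \eqref{eq:sum} define the same vector $x_k$, and
\[
\|x_k\|_Q=\|v\|_Q.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The matrix $H=H_k=V_k^T(QA)V_k$ is skew-symmetric because $QA$ is. Being upper Hessenberg, it is then tridiagonal. This is (i).

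By (i), the commuting matrices $p(H)$ and $q(H)=p(-H)$ are transposes of each other. Therefore
\begin{equation}\label{eq:key}
\|p(H)u\|_2^2=u^Tp(H)q(H)u=\|q(H)u\|_2^2\qquad\text{for all }u\in\mathbb{R}^k.
\end{equation}
By Lemma~\ref{lem:coprime} there are real polynomials $f,g$ with $fp+gq=1$. If $q(H)u=0$, then $p(H)u=0$ by \eqref{eq:key}, and so $u=f(H)p(H)u+g(H)q(H)u=0$. Thus $q(H)$ is non-singular, and so are its factors $H-\tau_jI$. Inserting $H$ into \eqref{eq:pfd} now turns \eqref{eq:quot} into \eqref{eq:sum}. Finally, for $u=q(H)^{-1}b$ we have $x_k=V_kp(H)u$, and \eqref{eq:arnoldi} and \eqref{eq:key} give
\[
\|x_k\|_Q=\|p(H)u\|_2=\|q(H)u\|_2=\|b\|_2=\|v\|_Q.\qedhere
\]
\end{proof}

For constant $J$, the choice $A=hJQ$ and $v=y_0\neq0$ shows that every iterate has the energy of $y_0$, for all step sizes and all orders $2s$. The argument also covers the exact Gauss step. The matrices $p(A)$ and $q(A)$ are adjoint to each other in the $Q$-inner product, so \eqref{eq:key} holds for $A$ in the $Q$-norm. As above, $q(A)$ is non-singular and $\mathcal{R}_s(A)$ is a $Q$-isometry, which is \cite[Theorem~3(ii)]{MMF}.

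\section{Cayley transformations and the midpoint rule}\label{sec:nonlinear}

For state-dependent $J$ and $h>0$, the midpoint rule for \eqref{eq:poisson} can be written as $y_1=\Phi_h(y_1)$, where
\[
\Phi_h(x)=(I-B(x))^{-1}(I+B(x))\,y_0,\qquad B(x)=\tfrac h2J\big(\tfrac{y_0+x}{2}\big)Q\in\mathfrak{g}_Q.
\]
In \cite{MMF}, this map is analyzed by means of a Lipschitz bound for $\mathcal{R}_s$ that comes from partial fractions and an orthogonal eigenbasis. The degree one case of the norm identity can take its place. For $B\in\mathfrak{g}_Q$ we have $\langle u,Bu\rangle_Q=0$, and hence
\begin{equation}\label{eq:pyth}
\|(I+B)u\|_Q^2=\|u\|_Q^2+\|Bu\|_Q^2=\|(I-B)u\|_Q^2.
\end{equation}
In particular, $I-B$ is non-singular, and $\|(I-B)^{-1}\|_Q\leq1$ in the induced matrix norm.

\subsection{Fixed-point iteration}

The following is \cite[Theorem~7]{MMF}.

\begin{theorem}\label{thm:fixed}
Let $r_0=2\|y_0\|_Q$ and $\mathcal{B}=\{x\in\mathbb{R}^n:\|x-y_0\|_Q\leq r_0\}$.
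\begin{itemize}
\item[(i)] Every $x\in\mathbb{R}^n$ satisfies $\|\Phi_h(x)\|_Q=\|y_0\|_Q$ and $\Phi_h(x)\in\mathcal{B}$.
\item[(ii)] If $J(\cdot)Q$ has Lipschitz constant $L$ on $\mathcal{B}$ in the $Q$-norm, then $\Phi_h$ has Lipschitz constant $hLr_0/4$ on $\mathcal{B}$.
\item[(iii)] If moreover $hLr_0<4$, then for every $x_0\in\mathbb{R}^n$ the iteration $x_{k+1}=\Phi_h(x_k)$ converges to the unique fixed point of $\Phi_h$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $B=B(x)$ and $u=(I-B)^{-1}y_0$, so that $\Phi_h(x)=(I+B)u=2u-y_0$. Then (i) follows from \eqref{eq:pyth} and the triangle inequality. If $B'$ and $u'$ belong to a second point $x'$, then $(I-B)(u-u')=(B-B')u'$ and $\|u'\|_Q\leq\|y_0\|_Q$. Consequently,
\begin{equation}\label{eq:lip}
\|\Phi_h(x)-\Phi_h(x')\|_Q=2\|u-u'\|_Q\leq r_0\,\|B-B'\|_Q.
\end{equation}
For $x,x'\in\mathcal{B}$, the points $\frac{y_0+x}{2}$ and $\frac{y_0+x'}{2}$ lie in $\mathcal{B}$, so $\|B-B'\|_Q\leq\frac{hL}{4}\|x-x'\|_Q$. This proves (ii). By (i), all fixed points and all iterates after $x_0$ lie in $\mathcal{B}$, and Banach's fixed-point theorem gives (iii).
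\end{proof}

\subsection{Newton-like methods}

Let $x_k$ be any sequence converging to a fixed point $y_1$ of $\Phi_h$, for instance a convergent sequence of BFGS iterates. The Cayley iterates $w_k=\Phi_h(x_k)$ conserve energy by Theorem~\ref{thm:fixed}(i). By \eqref{eq:lip}, they converge to $y_1$ if $J$ is continuous, and
\[
\|w_k-y_1\|_Q\leq\tfrac{hLr_0}{4}\,\|x_k-y_1\|_Q
\]
if $J(\cdot)Q$ has Lipschitz constant $L$ on $\mathbb{R}^n$. These are the conservation, convergence and error statements of \cite[Theorem~8]{MMF}. If the $x_k$ converge Q-superlinearly, the bound gives R-superlinear convergence of the $w_k$. Their Q-superlinear convergence, which is also asserted there, does not follow from the bound alone, and we do not claim it.

\section{Conclusion}

For $Q>0$ and $A\in\mathfrak{g}_Q$, the $Q$-Arnoldi iterates exist and conserve energy because $\mathcal{R}_s$ is a real fraction $p(z)/p(-z)$ in lowest terms. Simplicity of the poles matters only for the partial fraction form of the iterates. Coprimality and simplicity both come from one differentiation of the order condition, and A-stability plays no role.

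\end{document}
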